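# The number of dimensions saved by a copula in uniform density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control charts built on a copula model are expected to escape the curse of dimension, since only univariate margins are estimated nonparametrically. Their theory asks for a density estimator converging uniformly on $\mathbb R^d$. We determine how much a known copula helps for this loss, when the density and its margins have second derivatives bounded by a fixed constant. Up to logarithmic factors, the minimax rate, which is $n^{-2/(d+4)}$ when the copula is unknown, becomes $n^{-2/(d+3)}$ for the least favourable known copula. For $d\ge3$, it is $n^{-2/(d+2)}$ for the tail dependent Clayton, Gumbel and Student copulas, and for nonsingular Normal copulas in which one variable has squared correlation above $3/(d+2)$ with all the others. These copulas therefore save exactly two dimensions. We also show that, with a tail dependent copula, Gaussian kernels and bandwidths of order $n^{-1/5}$, the usual estimator is not uniformly consistent when $d\ge5$.

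*Keywords:* Copulas; Curse of dimension; Density estimation; Minimax rate; Multivariate control chart

## 1. Introduction

A multivariate process can be monitored by raising an alarm whenever an observation falls where the in-control density is low (Baillo and Cuevas, 2006). This density has to be learned from data, which becomes harder as the number of characteristics grows.

Let $X_1,\dots,X_n$ be independent vectors of $\mathbb R^d$, $d\ge2$, with density $h$, marginal densities $f_j$ and marginal distribution functions $F_j$. By Sklar (1959),
$$h(x)=c\{F_1(x_1),\dots,F_d(x_d)\}\,f_1(x_1)\cdots f_d(x_d),\tag{1}$$
where $c$ is the density of a copula $C$. Verdier (2013) builds a chart from a parametric estimate of $c$ and kernel estimates of the margins, with the aim of avoiding the curse of dimension. His convergence theorem assumes that the estimate of $h$ converges uniformly on $\mathbb R^d$. This assumption is justified there only under a strong condition on $c$, whereas the Clayton, Gumbel, Normal and Student copulas of his simulations have unbounded densities.

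Several results support the expectation of a univariate rate. Liebscher (2005) and Bouezmarni and Rombouts (2009) obtain dimension-free rates for semiparametric estimators based on (1), and Nagler and Czado (2016) do so for simplified vines. Lepski (2013) shows that a factorization into independent blocks lowers the effective dimension for the uniform loss. Without such structure, the optimal uniform rate for twice differentiable densities is $(\log n/n)^{2/(d+4)}$ (Stone, 1983). To our knowledge, the optimal uniform rate on $\mathbb R^d$ has not been determined for any of the four families above, or for a general copula.

We ask how many dimensions are saved when the copula is known exactly. Suppose that $h$ and its margins have bounded second derivatives, and ignore logarithmic factors. We prove that every copula saves at least one dimension, and that some copula saves only one. For $d\ge3$, a regularity condition met by the usual families guarantees a saving of two dimensions, and under tail dependence no estimator saves more. The univariate rate $n^{-2/5}$ is thus always attainable when $d=2$, but it is out of reach for a Clayton copula as soon as $d=4$.

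Section 2 defines the risk. Section 3 introduces the conditions on the copula and the estimators. The results are stated in Section 4 and applied to the usual families in Section 5. The appendices contain the proofs.

## 2. Control charts and uniform estimation of the density

Given an estimator $h_n$ and a false alarm rate $\alpha$, the chart accepts the region $D_n=\{h_n\ge c_n\}$, where $\int_{D_n}h_n=1-\alpha$. The error $\|h_n-h\|_\infty$ drives the analysis of the threshold in Cadre et al. (2013) and Verdier (2013). It is also the smallest $\varepsilon$ such that
$$\{h\ge t+\varepsilon\}\subset\{h_n\ge t\}\subset\{h\ge t-\varepsilon\}\quad\text{for all }t.$$

Fix $L>0$. Let $\mathcal H$ be the set of densities $h$ on $\mathbb R^d$ such that $h,f_1,\dots,f_d$ are twice continuously differentiable and
$$\sup_x\|\nabla^2h(x)\|\le L,\qquad \max_j\|f_j''\|_\infty\le L.$$
The first condition is the smoothness condition of Verdier (2013, Assumption 1). The second makes each margin estimable at the univariate rate. No restriction is placed on the support.

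Let $\mathcal H(C)$ be the set of members of $\mathcal H$ with copula $C$. Only copulas for which it is nonempty are considered. The minimax risk is
$$R_n(C)=\inf_{h_n}\ \sup_{h\in\mathcal H(C)}E\|h_n-h\|_\infty,$$
where the estimators may depend on $C$ and $L$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|y|=\max_j|y_j|$. The notation $a\lesssim b$ means $a\le Kb$ for a constant $K$ depending on $d$ and $L$, and also on $C$ when an assumption is made on $C$. Bounds on risks hold for all sufficiently large $n$.

## 3. Estimation of $h$ with a given copula

### 3.1. Conditions on the copula

Let $\Lambda(y)=1/(1+e^{-y})$, and let $Y$ be a vector with copula $C$ whose margins have distribution function $\Lambda$.

**Assumption 1.** The density $c$ is positive, and $\varphi(y)=\log c\{\Lambda(y_1),\dots,\Lambda(y_d)\}$ is twice continuously differentiable. For some $M$ and some $\gamma\ge0$, its partial derivatives of orders one and two are bounded in absolute value by $M(1+|y|)^\gamma$.

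We call $C$ *tail dependent* if $\liminf_{u\downarrow0}C(u,\dots,u)/u>0$, or if the same holds for its survival copula. In that case
$$\liminf_{t\to\infty}\ e^t\,P\Big(|Y_1|>t,\ \min_{j\ge2}|Y_j|>\nu t\Big)>0\tag{2}$$
holds with $\nu=1$. The following requirement is weaker.

**Assumption 2.** Condition (2) holds with $\nu=3/(d+2)$.

### 3.2. The kernel estimator

Let $\Phi$ be the standard normal distribution function. For bandwidths $b_1,\dots,b_d$, put
$$\hat F_j(z)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{z-X_i^{(j)}}{b_j}\Big),\qquad \hat f_j=\hat F_j'.$$
Given a known or fitted copula $\hat C$ with density $\hat c$, the third estimator of Verdier (2013) is
$$h_n^{(3)}(x)=\hat c\{\hat F_1(x_1),\dots,\hat F_d(x_d)\}\,\hat f_1(x_1)\cdots\hat f_d(x_d).$$
It is a probability density.

### 3.3. A minimum distance estimator

The upper bounds are attained by a minimum distance estimator in the spirit of Yatracos (1985). A *box* is a product of $d$ intervals, bounded or not. For probability measures, identified with their densities when these exist, set
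$$d_B(P,P')=\sup_{B\text{ box}}\big|\sqrt{P(B)}-\sqrt{P'(B)}\big|.$$
Let $P_n$ be the empirical measure, and fix a sequence that is dense in $\mathcal H(C)$ for the $L^1$ norm. The estimator $h_n^*$ is the first term $g$ of this sequence for which $d_B(P_n,g)$ is within $1/n$ of its infimum over the sequence. Since $d_B(g,h)^2\le\|g-h\|_1$, every $h\in\mathcal H(C)$ satisfies
$$d_B(h_n^*,h)\le2d_B(P_n,h)+1/n.\tag{3}$$

## 4. Properties

The first result makes no assumption on the copula.

**Theorem 1.** *For every $d\ge2$,*
$$n^{-2/(d+3)}\lesssim\sup_CR_n(C)\lesssim\Big(\frac{\log n}{n}\Big)^{2/(d+3)}.$$
*Moreover, there is a copula $C^*$, not depending on $n$, such that $R_n(C^*)\gtrsim(n\log^2n)^{-2/(d+3)}$.*

**Theorem 2.** *Let $C$ satisfy Assumption 1, and put $d_*=\max(5,d+2)$.*

*(i) We have*
$$n^{-2/5}\lesssim R_n(C)\lesssim(\log n)^\gamma\Big(\frac{\log n}{n}\Big)^{2/d_*}.$$

*(ii) If $C$ is tail dependent, then $R_n(C)\gtrsim(\log n)^{-\gamma d}\,n^{-2/(d+2)}$.*

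*(iii) If $C$ satisfies Assumption 2, then $R_n(C)\gtrsim(\log n)^{-\gamma d-d+1}\,n^{-2/(d+2)}$.*

In cases (ii) and (iii), the minimax rate is therefore $n^{-2/d_*}$ up to logarithmic factors. The upper bounds of both theorems are proved in Appendix A and the lower bounds in Appendix B.

The exponent $2/(d+2)$ has a simple origin. The sample says almost nothing about the last mass $1/n$ of each margin. Under tail dependence these $d$ extreme events occur together, so they can place a mass of order $1/n$ on a cube of side $b$. The resulting peak has height $1/(nb^d)$. A bounded Hessian allows a height of order $b^2$, and the two heights agree when $b=n^{-1/(d+2)}$.

**Remark (unknown parameter).** Suppose that a parametric family $\{C_\theta\}$ satisfies Assumption 1 with common constants, and that
$$|\varphi_\theta(y)-\varphi_{\theta'}(y)|\le M(1+|y|)\|\theta-\theta'\|.$$
If a $\sqrt n$-consistent estimator $\hat\theta_n$ is available, the upper rate in (i) is attained in probability without knowing $\theta$. This is shown at the end of Appendix A.

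The kernel estimator creates a peak of the kind just described, whatever the true margins.

**Theorem 3.** *Let $0<\kappa\le1$. Suppose that $\hat C$, or its survival copula, is at least $\kappa/(2n)$ at the point $(1/(2n),\dots,1/(2n))$. Then, for every sample and all bandwidths, possibly depending on the data,*
$$\sup_xh_n^{(3)}(x)\ge\frac{K_0}{nb_1\cdots b_d},\qquad K_0=\frac{\kappa}{4\{2\log(2d/\kappa)\}^d}.$$
*If the sample is drawn from $h\in\mathcal H$, then also*
$$\|h_n^{(3)}-h\|_\infty\ge\frac{K_0}{nb_1\cdots b_d}-O_P\big(n^{-2/(d+2)}\big).$$

The proof is in Appendix C. The hypothesis holds for large $n$ with any fixed tail dependent copula. It also holds, with probability tending to one, for a Clayton copula whose positive parameter is estimated consistently.

With bandwidths of order $n^{-1/5}$ and $d\ge4$, the error is then at least of order $n^{(d-5)/5}$. Hence the uniform convergence assumed in Theorem 2 of Verdier (2013) fails for $d\ge5$, and the error diverges for $d\ge6$.

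This failure does not affect the limiting false alarm rate. If $h_n^{(3)}(x)\to h(x)$ in probability wherever $h(x)>0$, then
$$E\|h_n^{(3)}-h\|_1=2E\int(h-h_n^{(3)})_+\to0$$
by dominated convergence. It follows that $\int_{D_n}h\to1-\alpha$ in probability.

## 5. Examples

In this section $u_j=\Lambda(y_j)$, and primes denote derivatives in $y_j$, so that $u_j'=u_j(1-u_j)$. Correlation matrices $\Sigma=(\rho_{ij})$ are nonsingular.

### 5.1. Normal copulas

With $z_j=\Phi^{-1}(u_j)$,
$$\varphi=\text{const}-\tfrac12z^T(\Sigma^{-1}-I)z.$$
Mills' ratio gives $|z_j|\lesssim(1+|y_j|)^{1/2}$ and $z_j'\lesssim1/(1+|z_j|)$. Hence $z_j''=(1-2u_j)z_j'+z_j(z_j')^2$ is bounded, and Assumption 1 holds with $\gamma=1/2$.

Let $Z_j=\Phi^{-1}\{\Lambda(Y_j)\}$. Conditionally on $|Y_1|>t$, the ratio $Z_j/Z_1$ tends to $\rho_{1j}$ in probability as $t\to\infty$. Since $|y_j|\sim z_j^2/2$ at infinity, $|Y_j|/|Y_1|$ tends to $\rho_{1j}^2$. Assumption 2 therefore holds if
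$$\min_{j\ge2}\rho_{1j}^2>3/(d+2).\tag{4}$$
For a common correlation of $1/2$, this means $d\ge11$.

### 5.2. Non-normal copulas

The next three families satisfy Assumption 1 with $\gamma=0$.

*Clayton, $\theta>0$.* With $S=\sum u_j^{-\theta}-d+1$,
$$\varphi=\text{const}-(\theta+1)\sum\log u_j-(d+1/\theta)\log S.$$
The first two derivatives of $\log u_j$ are bounded. Those of $S$ are $O(S)$, because $u_j^{-\theta}\le S$.

*Student, $k$ degrees of freedom.* Let $z_j$ be the Student quantile of $u_j$ and $S=k+z^T\Sigma^{-1}z$. Then
$$\varphi=\text{const}-\frac{k+d}2\log S+\frac{k+1}2\sum\log(k+z_j^2).$$
The polynomial tails give $|z_j'|+|z_j''|\lesssim1+|z_j|$. So the first two derivatives of each logarithm are bounded.

*Gumbel, $\theta>1$.* Let $s_j=-\log u_j$ and $S=(\sum s_j^\theta)^{1/\theta}$. For a polynomial $p$ with nonnegative coefficients (Hofert et al., 2012),
$$\varphi=\text{const}-S+\sum s_j+(\theta-1)\sum\log s_j-d\theta\log S+\log p(S).$$
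We have $|s_j'|,|s_j''|\le\min(1,s_j)$, together with $|\partial S/\partial s_j|\le1$ and $|\partial^2S/\partial s_i\partial s_j|\le(\theta-1)/s_i$. The first two derivatives of $S$ in $y$ are thus $O\{\min(1,S)\}$, which bounds those of every term.

These three families are well known to be tail dependent. For the Clayton copula, $C(u,\dots,u)\ge d^{-1/\theta}u$.

By contrast, the Frank copula ($\theta>0$) has a positive smooth density on the closed cube. By (1), errors on the margins then pass to $h$ with only a constant factor, which is the situation of Liebscher (2005).

**Table 1.** Minimax uniform rates for $d\ge3$, up to logarithmic factors.

| Copula | Rate | Dimensions saved |
|---|---|---|
| Unknown (classical) | $n^{-2/(d+4)}$ | 0 |
| Known, least favourable | $n^{-2/(d+3)}$ | 1 |
| Clayton, Gumbel, Student; Normal under (4) | $n^{-2/(d+2)}$ | 2 |
| Independence, Frank (classical) | $n^{-2/5}$ | $d-1$ |

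## 6. Conclusion

Under bounds on second derivatives, a copula model does not in general remove the curse of dimension from uniform density estimation. For the usual tail dependent families it removes two dimensions, however large $d\ge3$ is. The obstruction lies where the density is small, so it does not contradict the univariate rates known at fixed points.

Some questions remain open. Our bounds differ by logarithmic factors, and $h_n^*$ is not a practical algorithm. For Normal copulas with weak correlations and $d\ge4$, we only show that the exponent lies between $2/(d+2)$ and $2/5$. Finally, the lower bounds of Theorems 1 and 2(iii) use widely spread margins, so moment restrictions might change those rates. The lower bound for the Clayton, Gumbel and Student copulas only uses margins with uniformly exponential tails.

## Appendix A. Proof of the upper bounds

Boxes form a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes (Boucheron et al., 2005, Theorem 5.1) give a constant $K_d$ such that, with probability at least $1-1/n$, every box satisfies
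$$|P_n(B)-P(B)|\le K_d\sqrt{\max\{P_n(B),P(B)\}\,\frac{\log n}{n}},$$
where $P$ is the law of $X_1$. On this event, (3) gives $d_B(h_n^*,h)^2\lesssim\log n/n$. The members of $\mathcal H$ are uniformly bounded, by (A.2) below, so the complementary event contributes $O(1/n)$ to the risk. Both upper bounds thus follow from a deterministic statement.

**Lemma 4.** *Let $h,g\in\mathcal H(C)$ with $d_B(h,g)^2\le\eta\le1/2$.*

*(a) We have $\|h-g\|_\infty\lesssim\eta^{2/(d+3)}$, with a constant that does not depend on $C$.*

*(b) Under Assumption 1, $\|h-g\|_\infty\lesssim\log^\gamma(1/\eta)\,\eta^{2/d_*}$.*

The proof shows that $\log(h/g)$ is locally close to a sum of univariate functions, and then recovers such a sum from averages over thin slabs. The second device is the marginal integration of Linton and Nielsen (1995). The preliminary bound (A.4) expresses the gain at low density studied by Patschkowski and Rohde (2016).

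**Proof.** A dilation preserves copulas and $d_B$, so we may assume that the Hessians of $h$ and $g$ have norm at most 1. Write $Q(r)=[-r,r]^d$, and let $G_j$ and $g_j$ be the marginal distribution functions and densities of $g$.

*Step 1: localization.* Taylor's formula gives $0\le h(x-\nabla h(x))\le h(x)-\|\nabla h(x)\|^2/2$. Therefore
$$\big|\sqrt{h(x)}-\sqrt{h(x')}\big|\le\|x-x'\|,\qquad\|\nabla^2\log h\|\le3/h\ \text{ on }\{h>0\}.\tag{A.1}$$
In particular, $h\ge h(x)/4$ on a cube centred at $x$ with side of order $\sqrt{h(x)}$. Integrating over each half of this cube yields
$$\min\{F_j(x_j),1-F_j(x_j)\}\gtrsim h(x)^{(d+2)/2}.\tag{A.2}$$
Thus $h\lesssim1$ and $h$ vanishes at infinity. The same statements hold for $g$.

Let $\xi=h-g$ and $N=\|\xi\|_\infty$. After a translation, and an exchange of $h$ and $g$ if needed, $N=\xi(0)$. Put $m=h(0)$, so that $N\le m$ and $g(0)\le m$.

If $h,g\le\bar m$ on a bounded box $B$, the hypothesis on $d_B$ gives
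$$\Big|\frac1{\operatorname{vol}B}\int_B\xi\Big|\le2\sqrt{\frac{\eta\bar m}{\operatorname{vol}B}}.\tag{A.3}$$
The average of $\xi$ over $Q(b)$ is $N+O(b^2)$, and $h,g\lesssim m+b^2$ there by (A.1). So, for every $b>0$,
$$N\lesssim b^2+\sqrt{\eta(m+b^2)/b^d}.\tag{A.4}$$

Let $\epsilon=1/(8d)$ and let $A\ge1$ be a large constant. If $m\le A\eta^{2/(d+2)}$, both claims follow from $N\le m$. We assume from now on that
$$m>A\eta^{2/(d+2)}.\tag{A.5}$$
Taking $b=\eta^{1/(d+2)}$ in (A.4) gives $N\lesssim m/\sqrt A$. We fix $A$ so that $N\le\epsilon m/2$. By (A.1), there is then a constant $a>0$ such that
$$|h-m|\le\epsilon m\quad\text{and}\quad|g-m|\le\epsilon m\quad\text{on }Q(r),\qquad r=a\sqrt m.\tag{A.6}$$

*Step 2: nearly additive ratios.* Call a function *additive* if it has the form $\sum_ja_j(x_j)$ with continuous $a_j$. Let $0<b\le w\le r$, and suppose that $\log(h/g)$ is within $\delta$ of an additive function on $Q(w)$. We claim that
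$$N\lesssim m\delta+b^2+\sqrt{\frac{\eta m}{bw^{d-1}}}.\tag{A.7}$$

By (A.6) and the mean value theorem, $|m\log(h/g)-\xi|\le2\epsilon N$ on $Q(w)$. Hence $\xi$ is within $m\delta+2\epsilon N$ of an additive function.

Let $I_0$ denote averaging over $Q(w)$, and $I_j$ averaging over its section $\{x_j=0\}$. The functional
$$\zeta\mapsto\zeta(0)-\sum_{j=1}^dI_j\zeta+(d-1)I_0\zeta$$
vanishes on additive functions and has norm at most $2d$ for the uniform norm. Applying it to $\xi$, and using $4d\epsilon=1/2$, we get
$$N\le2dm\delta+\frac N2+\sum_{j=1}^d|I_j\xi|+(d-1)|I_0\xi|.$$
By Taylor's formula in $x_j$, the number $I_j\xi$ is within $b^2$ of the average of $\xi$ over the slab $Q(w)\cap\{|x_j|\le b\}$. These slabs and $Q(w)$ have volume at least $bw^{d-1}$. So (A.3) proves (A.7).

*Step 3: proof of (a).* Set $b=\eta^{1/(d+3)}$, and let $A'\ge1$ be a large constant. If $m\le A'b$, then (A.4) gives $N\lesssim b^2$, as required.

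Suppose that $m>A'b$. Since $m\lesssim1$, we can take $w=a'm$ with a constant $a'>0$ small enough that $2w\le r$. By (A.6), there is a constant $k>0$ such that $f_j,g_j\ge km^{(d+1)/2}$ on $[-r,r]$. Put
$$\Delta=\frac{2\sqrt\eta}{km^{(d+1)/2}}=\frac{2b}{k}\Big(\frac bm\Big)^{(d+1)/2}\le\frac{2b^2}{km}.$$
For $A'$ large enough, $\Delta\le b\le w$.

The sets $\{x_j\le s\}$ are boxes, so $\|F_j-G_j\|_\infty\le2\sqrt\eta$. For $|s|\le w$, it follows that $G_j(s-\Delta)\le F_j(s)\le G_j(s+\Delta)$. Hence there is a unique $T_j(s)\in[-r,r]$ with $G_j\{T_j(s)\}=F_j(s)$. The function $T_j$ is continuously differentiable, with $T_j'>0$ and $|T_j(s)-s|\le\Delta$.

Let $Tx=(T_1(x_1),\dots,T_d(x_d))$. Because $h$ and $g$ have the same copula, the joint distribution function of $h$ at $x\in Q(w)$ equals that of $g$ at $Tx$. Taking increments over small boxes gives $h(x)=g(Tx)\prod_jT_j'(x_j)$. Thus
$$\log\frac{h(x)}{g(x)}=\sum_j\log T_j'(x_j)+\log g(Tx)-\log g(x).$$
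The segment from $x$ to $Tx$ lies in $Q(2w)$, where $\|\nabla^2\log g\|\lesssim1/m$. Therefore
$$\log g(Tx)-\log g(x)=\sum_j\partial_j\log g(0)\,\{T_j(x_j)-x_j\}+O(\Delta w/m).$$
The sum on the right is additive. So Step 2 applies with $m\delta\lesssim\Delta w\lesssim b^2$. Since $m\ge b$ and $d\ge2$,
$$\frac{\eta m}{bw^{d-1}}\lesssim b^{d+2}m^{2-d}\le b^4.$$
Now (A.7) gives $N\lesssim b^2$, which proves (a).

*Step 4: proof of (b).* Set $b=\eta^{1/d_*}$ and $w=r$. If $b>w$, then $N\le m\lesssim b^2$. Assume that $b\le w$.

For $x\in Q(r)$, let $y_j=\Lambda^{-1}\{F_j(x_j)\}$ and $\tilde y_j=\Lambda^{-1}\{G_j(x_j)\}$. By (A.2) and (A.6), the values of $F_j$, $1-F_j$, $G_j$ and $1-G_j$ at $x_j$ are all $\gtrsim m^{(d+2)/2}$. The corresponding square roots for $h$ and $g$ differ by at most $\sqrt\eta$. Together with (A.5), this gives
$$|y-\tilde y|\lesssim\eta^{1/2}m^{-(d+2)/4},\qquad|y|+|\tilde y|\lesssim\log(1/\eta).$$
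By (1),
$$\log\frac{h(x)}{g(x)}=\sum_j\log\frac{f_j(x_j)}{g_j(x_j)}+\varphi(y)-\varphi(\tilde y).$$
Assumption 1 and (A.5) show that Step 2 applies with
$$m\delta\lesssim\log^\gamma(1/\eta)\,\eta^{1/2}m^{(2-d)/4}\lesssim\log^\gamma(1/\eta)\,\eta^{2/(d+2)}.$$
Moreover,
$$\frac{\eta m}{bw^{d-1}}\lesssim b^{d_*-1}m^{(3-d)/2}\lesssim b^4.$$
The last inequality uses $m\lesssim1$ when $d\le3$, and $m\gtrsim b^2$ when $d>3$. Now (A.7) proves (b). □

**Proof of the Remark.** Take a sequence dense in the set of pairs $(\theta',g)$ with $g\in\mathcal H(C_{\theta'})$. Minimize as in Section 3.3 over the pairs with $\|\theta'-\hat\theta_n\|<\sqrt{\log n/n}$. With probability tending to one, the true parameter satisfies this constraint. Then (3) holds and the selected parameter is within $2\sqrt{\log n/n}$ of the true one.

Steps 1 and 2 do not use the equality of the copulas. In Step 4, with $\eta$ of order $\log n/n$, the quantity $m\delta$ increases by $O\{\sqrt\eta\log(1/\eta)\}$. This is $O(\eta^{2/d_*})$. □

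## Appendix B. Proof of the lower bounds

We use Le Cam's two-point bound (see Tsybakov, 2009, Chapter 2). If $\int(\sqrt{h_0}-\sqrt{h_1})^2\le K/n$ and $n\ge K$, then every estimator satisfies
$$\max_{i=0,1}E_{h_i}\|h_n-h_i\|_\infty\ge\tfrac14e^{-2K}\|h_0-h_1\|_\infty.\tag{B.1}$$

The dilation $h\mapsto\sigma^{-d}h(\cdot/\sigma)$ preserves copulas and Hellinger distances. It divides uniform distances by $\sigma^d$, Hessians by $\sigma^{d+2}$ and marginal second derivatives by $\sigma^3$. So any constant bound on second derivatives can be reduced to $L$ at the cost of a constant factor.

### B.1. Theorem 1

Write $x=s\mathbf e+z$, where $\mathbf e=(1,\dots,1)/\sqrt d$ and $z\perp\mathbf e$ has orthonormal coordinates $z_1,\dots,z_{d-1}$. Fix two smooth functions:

- $\psi\ge0$, compactly supported in $(-1,1)$, equal to a positive constant on $[-1/2,1/2]$, with $\int\psi^2=1$;
- $\beta$, compactly supported in the open unit ball of $\mathbb R^d$, with $\beta(0)=1$ and $\int\beta=0$.

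For small $b$ and $b^{(d+1)/2}\le p\le1$, put $\ell=pb^{-(d+1)/2}\ge1$ and
$$\pi_{b,p}(x)=b\,\psi^2(s/\ell)\prod_{i=1}^{d-1}\psi^2(z_i/\sqrt b)+b^2\beta(x/b).$$
This is a tube along the diagonal, carrying a small bump. The first term is a constant of order $b$ on the ball $\{\|x\|\le3b\}$. Hence $\pi_{b,p}\ge0$, and its integral is $p$.

The Hessian of $\pi_{b,p}$ is bounded uniformly in $b$ and $p$. So are the second derivatives of its margins, since the sections of its support by the hyperplanes $\{x_j=\text{const}\}$ have bounded diameter.

Let $\tilde\pi_{b,p}(x)=\pi_{b,p}(x-b\mathbf e)$. The two functions differ by $b^2$ at the origin. On $\{\|x\|\le2b\}$, both are of order $b$ and they differ by $O(b^2)$. Outside this ball both bumps vanish. Consequently
$$\int\big(\sqrt{\pi_{b,p}}-\sqrt{\tilde\pi_{b,p}}\big)^2\lesssim b^{d+3}+b^{(d+1)/2}\int\Big\{\psi\Big(\frac s\ell\Big)-\psi\Big(\frac{s-b}\ell\Big)\Big\}^2ds\lesssim\frac{b^{d+3}}p,\tag{B.2}$$
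because the last integral is $O(b^2/\ell)$.

Take $p=1$ and $b=n^{-1/(d+3)}$. The two densities are translates, so they share a copula. Then (B.1) gives $\sup_CR_n(C)\gtrsim n^{-2/(d+3)}$.

To obtain a single copula, let $b_k=2^{-k}$ and $p_k=k_0/\{k(k+1)\}$ for $k\ge k_0$, where $k_0$ is large. Then $\sum p_k=1$. Let $h_0$ be the sum of translates of the $\pi_{b_k,p_k}$, placed along the diagonal so that their projections on each axis are separated by gaps of length at least 2. Let $C^*$ be its copula.

Given $n$, take the smallest $k\ge k_0$ with $b_k^{d+3}/p_k\le1/n$. Then $k$ is of order $\log n$, and $b_k$ is of order $(n\log^2n)^{-1/(d+3)}$. Obtain $h_1$ by moving only the $k$th tube by $b_k\mathbf e$. Because of the gaps, this move is induced by a strictly increasing map of each coordinate, so $h_1$ has copula $C^*$. Now (B.1) and (B.2) give $R_n(C^*)\gtrsim b_k^2$. □

### B.2. Theorem 2

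The density of $Y$ is $q(y)=e^{\varphi(y)}\prod_j\Lambda'(y_j)$. The first two derivatives of $\log q$ are $O\{(1+|y|)^\gamma\}$. Hence $q\gtrsim q(y)$ on the cube of side $(1+|y|)^{-\gamma}$ centred at $y$. This cube has probability $O(e^{-|y|})$, since the margins are logistic. It follows that
$$|\partial^kq(y)|\lesssim(1+|y|)^{\gamma(d+k)}e^{-|y|},\qquad k=0,1,2,\tag{B.3}$$
where $\partial^k$ stands for any partial derivative of order $k$.

Let $\tau$ be a smooth increasing diffeomorphism of $\mathbb R$ such that $\tau(y)-y$, $\tau'$, $\tau''$ and $\tau'''$ are bounded independently of $n$. The vector $(\tau^{-1}(Y_1),Y_2,\dots,Y_d)$ has copula $C$ and density
$$\tilde q(y)=q(\tau(y_1),y_2,\dots,y_d)\,\tau'(y_1).$$
The derivatives of $\tilde q$ of order at most two are $O\{(1+|y|)^{\gamma(d+2)}e^{-|y|}\}$. Those of the $j$th margins of $q$ and $\tilde q$ are $O(e^{-|y_j|})$.

*Lower bound in (i).* Take $\varepsilon=n^{-1/5}$ and $\tau(y)=y+\varepsilon^3\chi(y/\varepsilon)$, where $\chi$ is smooth, supported in $[-1,1]$, and satisfies $\chi(0)=0$ and $\chi'(0)=1$. Then $\tilde q(0)-q(0)=\varepsilon^2q(0)$.

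The two densities agree when $|y_1|>\varepsilon$. Elsewhere, (B.3) and the bound on $\partial_1\log q$ give
$$\big|\sqrt{\tilde q}-\sqrt q\big|\lesssim\varepsilon^2(1+|y|)^{\gamma(d+2)/2}e^{-|y|/2}.$$
The squared Hellinger distance is therefore $O(\varepsilon^5)=O(1/n)$. By (B.1), $R_n(C)\gtrsim n^{-2/5}$.

*Parts (ii) and (iii).* Condition (2) holds with $\nu=1$ in case (ii), and with $\nu=3/(d+2)$ in case (iii). Choose $\kappa>0$ smaller than the lower limit in (2), and $A$ such that $2(d+1)e^{-A}\le\kappa/2$. Put $t=\log n$ and $b=n^{-1/(d+2)}$.

Let $\chi$ now be smooth and nondecreasing, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Take
$$\tau(y)=y+A\operatorname{sign}(y)\chi(|y|-t).$$
Then $\tilde q=q$ when $|y_1|\le t-1$, so
$$\int\big(\sqrt q-\sqrt{\tilde q}\big)^2\le2P(|Y_1|>t-1)\lesssim1/n.\tag{B.4}$$
Consider the set
$$S=\{y:\ t<|y_1|\le t+A,\ \ \nu t<|y_j|\le t+A\text{ for }j\ge2\}.$$
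Since $P(|Y_j|>t+A)\le2e^{-A}/n$, we have $\int_Sq\ge(\kappa-2de^{-A})/n$ and $\int_S\tilde q\le2e^{-A}/n$. Thus
$$\int_S(q-\tilde q)\ge\frac{\kappa}{2n}.\tag{B.5}$$

We now change the margins so as to compress $S$. Let $W(y)=(W_1(y_1),\dots,W_d(y_d))$, where $W_j(0)=0$ and
$$W_j'(s)=b+\frac{\lambda_j}{\cosh(s/\mu_j)}.$$
The parameters are chosen as follows.

- In case (ii), $(\lambda_j,\mu_j)=(1,d+2)$ for all $j$.
- In case (iii), $(\lambda_1,\mu_1)=(b^{-(d+1)},1)$, and $(\lambda_j,\mu_j)=(1,3)$ for $j\ge2$.

Let $h_0$ and $h_1$ be the images of $q$ and $\tilde q$ under $W$. They have copula $C$, and their squared Hellinger distance is bounded by (B.4).

In both cases $W_j'(y_j)\le3b$ for $y\in S$, so $W(S)$ has volume at most $(3b)^d\operatorname{vol}S$. Since $1/n=b^{d+2}$, (B.5) gives
$$\|h_0-h_1\|_\infty\gtrsim b^2/\operatorname{vol}S.\tag{B.6}$$
Here $\operatorname{vol}S\lesssim1$ in case (ii), and $\operatorname{vol}S\lesssim t^{d-1}$ in case (iii).

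It remains to bound the second derivatives. The functions $v_j=1/W_j'$ satisfy
$$|v_j'|+|v_j''|\lesssim v_j,\qquad v_j(s)\le\min\{b^{-1},\,e^{|s|/\mu_j}/\lambda_j\}.$$
It follows that
$$v_j(s)^3\le e^{|s|},\qquad \max_jv_j(y_j)^2\prod_{j=1}^dv_j(y_j)\le\min(e^{|y|},e^t).\tag{B.7}$$
In case (ii) these bounds are immediate. In case (iii), the bounds on $v_1^3$ and by $e^{|y|}$ come from using $v_1(s)\le b^{d+1}e^{|s|}$ for one factor and $b^{-1}$ for every other factor.

At $x=W(y)$, we have $h_0(x)=q(y)\prod_jv_j(y_j)$ and $\partial/\partial x_j=v_j(y_j)\,\partial/\partial y_j$. The same holds for $h_1$ with $\tilde q$. By (B.3) and (B.7), the marginal second derivatives are $O(1)$, and
$$\|\nabla^2h_i(x)\|\lesssim(1+|y|)^{\gamma(d+2)}\min(1,e^{t-|y|})\lesssim t^{\gamma(d+2)},\qquad i=0,1.$$
A dilation by a factor of order $t^\gamma$ therefore brings both densities into $\mathcal H(C)$. It divides (B.6) by a factor of order $t^{\gamma d}$. Applying (B.1) proves (ii) and (iii).

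In case (ii), $|W_j(s)|\le2|s|$. When $\gamma=0$, the margins used thus have exponential tails uniformly in $n$. □

## Appendix C. Proof of Theorem 3

By reflection, it suffices to treat the condition on $\hat C$ itself. Let $m_j=\min_iX_i^{(j)}$, and consider the box
$$B=\Big\{x:\ \frac{\kappa}{4dn}\le\hat F_j(x_j)\le\frac1{2n},\ j=1,\dots,d\Big\}.$$
The density $h_n^{(3)}$ has copula $\hat C$ and margins $\hat F_j$. Hence
$$\int_Bh_n^{(3)}\ge\frac{\kappa}{2n}-d\,\frac{\kappa}{4dn}=\frac{\kappa}{4n}.$$

Since $\hat F_j(m_j)\ge1/(2n)$, every $x\in B$ satisfies $x_j\le m_j$. For $z\le0$, we have $\Phi'(z)/\Phi(z)\ge\Phi'(0)/\Phi(0)>1/2$. Summing over the observations gives
$$(\log\hat F_j)'\ge\frac1{2b_j}\quad\text{on }(-\infty,m_j].$$
The $j$th side of $B$ thus has length at most $2b_j\log(2d/\kappa)$. Dividing the mass of $B$ by its volume yields
$$\sup_Bh_n^{(3)}\ge\frac{K_0}{nb_1\cdots b_d}.$$

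Finally, if $h\in\mathcal H$, then (A.2) gives $h\lesssim F_1(m_1)^{2/(d+2)}$ on $B$. The variable $F_1(m_1)$ is the minimum of $n$ independent uniform variables, so it is $O_P(1/n)$. This proves the second inequality. □
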